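# The One-Third Rule Is a Speed Limit for Cubic FastICA on Same-Sign Kurtosis Mixtures with Several Stable Solutions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For noise-free square mixtures, the average inter-channel interference of the randomly initialized cubic FastICA algorithm is known to fall by a factor of three, or 4.77 dB, per iteration. We ask whether other mixtures can give faster convergence. For any number of independent sources with kurtoses of one sign, any number of sensors and any Gaussian noise, we prove that they cannot: if the single-unit algorithm has at least two stable solutions, its asymptotic average rate is at least 1/3. The same bound, with a sharp refinement, holds for all prewhitened data with two stable solutions of positive kurtosis in which uncorrelated outputs never have negatively correlated powers. For the mixtures above, a rate of exactly 1/3 forces every stable output to be statistically independent of another one, so almost every such noisy mixture is strictly slower. Mixed kurtosis signs can break the limit. For two sensors and two linearly stable solutions of positive kurtosis, the best rate over all data is $3-2\sqrt2$, or 7.66 dB.

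## 1. INTRODUCTION

The FastICA algorithm of Hyvärinen and Oja [1] owes much of its popularity in blind source separation to its speed. Its single-unit cubic version has two stages.

1. The measurements are prewhitened to give a vector $v\in\mathbb R^m$, $m\ge2$, with $E\{vv^T\}=I$.

2. A unit vector $w_k$, whose output is $w_k^Tv$, is updated by
$$w_{k+1}\propto E\{(w_k^Tv)^3v\}-3w_k,\qquad \|w_{k+1}\|=1. \tag{1}$$

We identify $w$ with $-w$, so that the state space is real projective space. If the right-hand side of (1) vanishes, $w_k$ is left unchanged. The operator $E$ may be a statistical expectation with finite fourth moments or an average over a data block. Our main example is the mixture
$$v=\sum_{i=1}^n b_is_i+\nu=Bs+\nu. \tag{2}$$
Here the $s_i$ are independent with zero means, unit variances and kurtoses $\kappa_i$. The noise $\nu$ is zero-mean Gaussian, independent of $s$, with covariance $I-BB^T\succeq0$. We call the mixture *ideal* if $n=m$, $\nu=0$ and all $\kappa_i\ne0$.

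Let $J(w)=E\{(w^Tv)^4\}-3\|w\|^4$ be the output kurtosis. A *peak* is a strict local maximum of $|J|$ over unit vectors, and it is *positive* if $J>0$ there. For mixtures with kurtoses of one sign, the peaks are the asymptotically stable solutions of (1); see Section 2. With $w_0$ uniformly distributed, define the average error and the average rate by
$$D_k=E_{w_0}\Big\{\min_{\text{peaks }p}\big[1-(p^Tw_k)^2\big]\Big\},\qquad \rho=\liminf_{k\to\infty}D_k^{1/k}. \tag{3}$$
A smaller $\rho$ means faster convergence. For an ideal mixture, the minimum in (3) is $\mathrm{ICI}_k/(1+\mathrm{ICI}_k)$, where $\mathrm{ICI}_k\le m-1$ is the inter-channel interference of the unit. Thus $\rho$ is then the rate of the average ICI.

Douglas [2] found all stationary points of (1) for ideal mixtures and showed that deviations from the non-separating ones are tripled at each step. He also observed numerically that the average ICI falls by 4.77 dB per iteration, whatever the kurtoses. This *one-third rule* was later derived analytically for noise-free square mixtures [3, 4].

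For other data, the known results are of a different kind. Monotonic convergence holds when the contrast is convex, which covers noisy and undermodeled mixtures with kurtoses of one sign [5–7]. The local rate at an attracting point is given by a Jacobian formula [8, 9]. These results do not determine the average rate, which also depends on the saddle points. Outside the ideal case, the saddle points generally have no closed form, and their growth factors can lie on either side of three.

This raises a question that, to our knowledge, has not been asked: **where does the rate 1/3 stand among all the mixtures to which the algorithm might be applied?**

In this paper, we show that it is the extreme value among mixtures with kurtoses of one sign and at least two peaks. Every such mixture has $\rho\ge1/3$, and equality requires exactly independent outputs. Both facts come from an exact formula for the growth factor at a mountain pass, which extends the factor of three in [2] to arbitrary data. We also bound the loss caused by weak noise and examine what mixed signs can gain. All results concern the asymptotic rate (3) rather than the first few iterations.

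## 2. STATISTICAL ANALYSIS FOR GENERAL DATA

Define the symmetric four-linear form
$$T(a,b,c,d)=E\{(a^Tv)(b^Tv)(c^Tv)(d^Tv)\}-(a^Tb)(c^Td)-(a^Tc)(b^Td)-(a^Td)(b^Tc),$$
and let $R(w)$ be the symmetric matrix with $a^TR(w)b=T(w,w,a,b)$. Then $J(w)=T(w,w,w,w)$, and (1) reads $w_{k+1}\propto R(w_k)w_k$. This is the interpretation of FastICA as a power method with a varying matrix that was noted in [2].

For orthonormal $u_1,u_2$, define the *cross-kurtosis*
$$\chi(u_1,u_2)=T(u_1,u_1,u_2,u_2)=\operatorname{cov}\big[(u_1^Tv)^2,(u_2^Tv)^2\big]. \tag{4}$$
It is the covariance between the powers of two uncorrelated outputs. For the mixture (2),
$$T(a,b,c,d)=\sum_i\kappa_i(b_i^Ta)(b_i^Tb)(b_i^Tc)(b_i^Td), \tag{5}$$
so positive kurtoses give $\chi\ge0$ and $R(w)\succeq0$. Replacing $T$ by $-T$ changes neither the iteration nor the peaks. Every result below therefore has a counterpart with all signs reversed.

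A unit vector $x$ is *stationary* if $R(x)x=hx$, in which case $h=J(x)$. These are the critical points of $J$. They form an algebraic set, which has finitely many connected components, and $J$ is constant on each component. Hence there are finitely many peaks, and each is an isolated stationary point.

Let $x$ be stationary with $h\ne0$, and use the chart $\xi\mapsto(x+\xi)/\|x+\xi\|$, $\xi\perp x$. Since
$$R(x+\xi)(x+\xi)=hx+3R(x)\xi+O(\|\xi\|^2),$$
the Jacobian of (1) is the restriction of $3R(x)/h$ to $x^\perp$, as in [8, 9]. We call its eigenvalues the *multipliers* of $x$. The multiplier with unit eigenvector $e$ is
$$\lambda=3\chi(x,e)/h. \tag{6}$$
In the same chart,
$$J=h+6\xi^TR(x)\xi-2h\|\xi\|^2+O(\|\xi\|^3), \tag{7}$$
so the corresponding eigenvalue of the Hessian is $4h(\lambda-1)$.

**Theorem 1:** Let $w,z$ be unit vectors with $w^Tz=\cos\theta$, $0<\theta<\pi$. Let $u_1,u_2$ be their *bisectors*, the orthonormal vectors along $w+z$ and $w-z$. Then
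$$J(z)=2z^TR(w)z-J(w)+4\sin^2\theta\;\chi(u_1,u_2). \tag{8}$$

**Corollary 1.1:** Let $x$ be stationary with $h=J(x)\neq0$, and let $e$ be a unit eigenvector with multiplier $\lambda$. Put $z_\theta=x\cos\theta+e\sin\theta$, $0<\theta<\pi$, and let $u_1,u_2$ be the bisectors of $x$ and $z_\theta$. Then
$$J(z_\theta)-h=\tfrac23\sin^2\theta\,\big[(\lambda-3)h+6\chi(u_1,u_2)\big]. \tag{9}$$

*Proof:* By multilinearity,
$$T(w+z,w+z,w-z,w-z)=J(w)-2z^TR(w)z+J(z).$$
Since $\|w+z\|^2\|w-z\|^2=4\sin^2\theta$, this is (8). For the corollary, substitute $z_\theta^TR(x)z_\theta=h\cos^2\theta+(\lambda h/3)\sin^2\theta$. ∎

*Discussion:* Suppose that $J(w_k)>0$ and that $w_k$ is not stationary. Write $w_{k+1}=w_k\cos\theta+e\sin\theta$ with a unit vector $e\perp w_k$. Then $R(w_k)w_k=J(w_k)(w_k+e\tan\theta)$, and (8) gives
$$J(w_{k+1})-J(w_k)=\sin^2\theta\,\big[2J(w_k)+2\chi(w_k,e)+4\chi(u_1,u_2)\big].$$
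If $\chi\ge0$, then $J$ increases strictly at such steps. The positive peaks are therefore exactly the asymptotically stable points in $\{J>0\}$. The convexity assumed in [5, 6] is not needed for this.

## 3. STATIONARY POINT ANALYSIS AT MOUNTAIN PASSES

We now study the stationary points at which separate regions of high kurtosis meet. No nondegeneracy is assumed. It is classical that a mountain pass has at most one unstable direction [10], and Theorem 2.2 is an elementary relative of the volume estimates in [11]. We prove both in the form needed here. The new element is formula (10).

**Theorem 2.1:** Let $h>0$, let $\Omega=\{J>h\}$, and let $U$ be a union of connected components of $\Omega$. Suppose that a connected set $Z\subset\{J\ge h\}$ meets the closure $\overline U$ but is not contained in it. Then there is a stationary point $x$ with $J(x)=h$ that is not a peak and satisfies one of the following.

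(a) All multipliers of $x$ are at most 1.

(b) Exactly one multiplier $\lambda$ exceeds 1. If $e$ is its unit eigenvector, the two short arcs leaving $x$ in the directions $\pm e$ lie in $\Omega$, and exactly one lies in $U$. For some $\theta\in(0,\pi)$, the bisectors $u_1,u_2$ of $x$ and $z_\theta$ satisfy
$$\lambda=3-\frac{6\chi(u_1,u_2)}{h}. \tag{10}$$

**Theorem 2.2:** Let $x$ be a stationary point with $J(x)\ne0$ that is not a peak. If all its multipliers lie in $[-1,1]$, then $\rho=1$. If one multiplier $\lambda$ exceeds 1 and the others lie in $[-1,1]$, then $\rho\ge1/\lambda$.

*Proof of Theorem 2.1:* The components of $\Omega$ are open, so $\overline U\cap\Omega=U$. The set $Z\cap\overline U$ is a nonempty proper closed subset of the connected set $Z$, and so it is not open in $Z$. Hence there are $x\in Z\cap\overline U$ and points $x_j\in Z\setminus\overline U$ with $x_j\to x$. We have $J(x)=h$, since otherwise $x$ would lie in the open set $U$. Being a limit of points of $U$, $x$ is not a peak.

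If $x$ were not stationary, $J$ could serve as one of the local coordinates. In a small coordinate ball, $\Omega$ would be a half-ball that meets $U$ and hence lies in $U$. Its closure would contain $x_j$ for large $j$, which is impossible. Thus $x$ is stationary.

Suppose that (a) fails, and take a multiplier $\lambda>1$ with unit eigenvector $e$. By (7), $J$ is strictly convex in the direction $e$ on some chart ball $\|\xi\|\le2\delta$. The half-segments $\{\pm te:0<t\le\delta\}$ therefore lie in components $\Omega_\pm$ of $\Omega$.

Take $\xi$ close to 0 with $J(\xi)\ge h$. The strictly convex function $t\mapsto J(\xi+te)$ increases strictly with $|t|$ on at least one of $[0,\delta]$ and $[-\delta,0]$. That half-segment lies in $\Omega$, except possibly for $\xi$, and it ends close to $\delta e$ or $-\delta e$. Consequently
$$\xi\in\overline{\Omega_+}\cup\overline{\Omega_-}.$$
Applied to points of $U$ near $x$, this shows that one of $\Omega_\pm$ is contained in $U$. Applied to the $x_j$, it shows that the other is not. In particular, $\Omega_+\ne\Omega_-$.

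If a second multiplier exceeded 1, a small circle about 0 in the plane of the two eigenvectors would lie in $\Omega$ and join $\Omega_+$ to $\Omega_-$. Thus $\lambda$ is the only such multiplier.

Finally, follow $z_\theta$ from $\theta=0$ to $\theta=\pi$. Because $z_{\pi-\theta}=-z_{-\theta}$, this path starts in $\Omega_+$ and returns to $x$ through $\Omega_-$. It cannot stay in $\Omega$ throughout $(0,\pi)$. Hence $J(z_\theta)=h$ for some $\theta\in(0,\pi)$, and (9) gives (10). ∎

*Proof of Theorem 2.2:* We bound from below the probability that $w_k$ lies in a fixed small neighborhood of $x$. This neighborhood can be taken at a positive distance from all peaks, so $D_k$ is at least a constant times that probability. Below, $c>0$ does not depend on $k$.

Fix $\epsilon>0$. In the first case, the iteration is $(1+\epsilon)$-Lipschitz on a chart ball of some radius $\delta$. Every start within $\delta(1+\epsilon)^{-k}$ of $x$ stays in this ball for $k$ steps. Thus $D_k\ge c(1+\epsilon)^{-(m-1)k}$, and $\rho=1$.

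In the second case, take $2\epsilon<\lambda-1$. Write $\xi=(t,\zeta)$, where $t$ is the coordinate along the eigenvector of $\lambda$, and use the norm $|\xi|=\max(|t|,\|\zeta\|)$. The iteration has the form
$$(t,\zeta)\mapsto(\lambda t,M\zeta)+N(\xi),\qquad \|M\|\le1,\quad N(0)=0,$$
where $N$ is $\epsilon$-Lipschitz on a box $|\xi|\le\delta$.

Put $r_j=\delta(1+\epsilon)^{j-k}$ and fix $\zeta_0$ with $\|\zeta_0\|\le r_0$. We construct closed intervals $[-r_0,r_0]=I_0\supset\dots\supset I_k$ with two properties:

- if $t_0\in I_j$, then $|\xi_i|\le r_i$ for all $i\le j$;
- the map $t_0\mapsto t_j$ takes $I_j$ onto $[-r_j,r_j]$.

Given $I_j$, we have $\|\zeta_{j+1}\|\le(1+\epsilon)r_j=r_{j+1}$ on it. Where $t_j=\pm r_j$, we have $\pm t_{j+1}\ge(\lambda-\epsilon)r_j\ge r_{j+1}$. By continuity, some closed subinterval $I_{j+1}$ is mapped exactly onto $[-r_{j+1},r_{j+1}]$.

The map $t_0\mapsto t_k$ is $(\lambda+\epsilon)^k$-Lipschitz on $I_k$, so $I_k$ has length at least $2\delta(\lambda+\epsilon)^{-k}$. Applying Fubini's theorem to the set of starts that remain in the box gives
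$$D_k\ge c\,(\lambda+\epsilon)^{-k}(1+\epsilon)^{-(m-2)k}.$$
Take $k$th roots and let $k\to\infty$, then $\epsilon\to0$. ∎

## 4. AVERAGE CONVERGENCE OF THE FASTICA ALGORITHM

For distinct positive peaks $p,q$, let $h(p,q)$ be the largest $h$ for which they lie in the same connected component of $\{J\ge h\}$. The maximum is attained, because a nested intersection of compact connected sets is connected. Since peaks are strict maxima, $h(p,q)<\min\{J(p),J(q)\}$.

**Theorem 3.1:** Suppose that $\chi\ge0$ for all orthonormal pairs and that there are at least two positive peaks. Let $\eta\in[0,1]$ be the largest number such that $\chi(u_1,u_2)\ge\eta\,\chi(u_1',u_2')$ whenever the two pairs are orthonormal bases of the same plane. Then
$$\rho\ \ge\ \frac{1+2\eta}{3}\ \ge\ \frac13. \tag{11}$$
In particular, $\rho\ge1/3$ for every mixture (2) with positive kurtoses and at least two peaks.

**Theorem 3.2:** For arbitrary prewhitened data, let $\tau=\min\chi$, and let $p,q$ be distinct positive peaks with $h=h(p,q)>\max(0,-3\tau)$. Then
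$$\rho\ge\frac{h}{3h-6\tau}. \tag{12}$$

*Proof:* We first check that $\chi\ge0$ implies $h(p,q)>0$ for any two positive peaks. Choose signs so that $p^Tq\ge0$. Stationarity gives $T(p,p,p,q)=J(p)p^Tq\ge0$, and likewise $T(p,q,q,q)\ge0$. By (6), $R(p)\succeq0$, so $T(p,p,q,q)\ge0$. Hence
$$J(\alpha p+\beta q)\ge\alpha^4J(p)+\beta^4J(q)\qquad(\alpha,\beta\ge0),$$
and $J$ is positive on the arc from $p$ to $q$.

For either theorem, let $h=h(p,q)$. Let $U$ be the component of $\{J>h\}$ containing $p$, and let $Z$ be the component of $\{J\ge h\}$ containing $p$ and $q$. If $q$ were in $U$, a path in $U$ would show that $h(p,q)>h$. Since $J(q)>h$, it follows that $q\notin\overline U$. Theorem 2.1 now supplies a point $x$. By (6), all its multipliers are at least $3\tau/h>-1$.

In case (a), Theorem 2.2 gives $\rho=1$. This implies (11). It also implies (12), because $3\tau/h\le1$ in this case.

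In case (b), Theorem 2.2 gives $\rho\ge1/\lambda$. By (10), $1<\lambda\le3-6\tau/h$, which proves (12). For (11), note that $(u_1,u_2)$ and $(x,e)$ span the same plane. By (6), $\chi(u_1,u_2)\ge\eta\lambda h/3$. Then (10) gives $\lambda\le3-2\eta\lambda$, which proves (11). ∎

The argument is not tied to fourth-order statistics.

**Corollary 3.3:** Let $d\ge4$ be even and let $J(w)=\sum_i\kappa_i(b_i^Tw)^d$ with all $\kappa_i>0$. If $J$ has at least two peaks, then the tensor power method $w_{k+1}\propto\nabla J(w_k)$ has $\rho\ge1/(d-1)$.

*Proof:* Put $R(x)=\sum_i\kappa_i(b_i^Tx)^{d-2}b_ib_i^T$. The multipliers are the eigenvalues of $(d-1)R(x)/h$ on $x^\perp$, so they are nonnegative. The Hessian eigenvalues are $dh(\lambda-1)$. The peaks lie in the span of the $b_i$, where $J>0$, so $h(p,q)>0$.

The preceding proofs therefore apply unchanged up to the use of (9). In its place, convexity of $t^{d/2}$ on $t\ge0$ gives
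$$J(z_\theta)-h\ \ge\ \frac d2\big[z_\theta^TR(x)z_\theta-h\big]=\frac{dh}{2}\sin^2\theta\Big(\frac{\lambda}{d-1}-1\Big).$$
At an angle where $J(z_\theta)=h$, this yields $\lambda\le d-1$. ∎

We return to the cubic update and consider equality in the bound.

**Theorem 4:** Consider a mixture (2) with all $\kappa_i>0$, at least two peaks, and $\rho=1/3$. Join two peaks by an edge if their outputs share no source and are statistically independent. Then the resulting graph on the peaks is connected. In particular, every stable output is exactly independent of some other stable output.

**Corollary 4.1:** Fix $m$, $n$ and the kurtoses $\kappa_i>0$. For Lebesgue-almost every $B$ with $BB^T\prec I$, either there are fewer than two peaks or $\rho>1/3$.

*Proof:* Let $P$ be a nonempty proper subset of the peaks. We must find an edge leaving $P$. Choose $p\in P$ and a peak $q\notin P$ that maximize $h=h(p,q)>0$. Let $U$ be the union of the components of $\Omega=\{J>h\}$ that meet $P$. By maximality, a peak in $\Omega$ belongs to $U$ exactly when it belongs to $P$. As before, Theorem 2.1 applies and gives a point $x$.

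All multipliers are nonnegative and $\rho=1/3$. Theorem 2.2 therefore excludes case (a) and gives $\lambda\ge3$. By (10), $\lambda=3$ and $\chi(u_1,u_2)=0$. By (5),
$$(b_i^Tu_1)(b_i^Tu_2)=0\quad\text{for every }i. \tag{13}$$

We next show that $u_1$ and $u_2$ are peaks. Write $x=\alpha u_1+\beta u_2$, where $\alpha=\cos(\theta/2)$ and $\beta=\sin(\theta/2)$ are positive. From (13),
$$R(x)=\alpha^2R(u_1)+\beta^2R(u_2),\qquad R(u_1)u_2=R(u_2)u_1=0. \tag{14}$$
Since $\lambda=3$, $R(x)$ acts as $hI$ on the plane $\Pi=\operatorname{span}(u_1,u_2)$. Hence $\alpha^2R(u_1)u_1=hu_1$, so $u_1$ is stationary with $J(u_1)=h/\alpha^2$.

The other multipliers of $x$ are at most 1. On $\Pi^\perp$, (14) therefore gives
$$0\preceq\frac{3R(u_1)}{J(u_1)}\preceq\frac{3R(x)}h\preceq I.$$
The multiplier of $u_1$ along $u_2$ is zero. Thus all multipliers of $u_1$ lie in $[0,1]$. Since $\rho<1$, Theorem 2.2 shows that $u_1$ is a peak. The same reasoning applies to $u_2$.

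On the quarter circle from $u_1$ to $u_2$, the Cauchy–Schwarz inequality gives
$$J(u_1\cos\phi+u_2\sin\phi)=h\Big(\frac{\cos^4\phi}{\alpha^2}+\frac{\sin^4\phi}{\beta^2}\Big)\ge h,$$
with equality only at $x$. So $u_1$ and $u_2$ are joined within $\Omega$ to opposite arcs at $x$. By Theorem 2.1(b), exactly one of them lies in $U$, and hence in $P$.

By (13), the two outputs share no source, so their source parts are independent. The outputs are uncorrelated because $u_1\perp u_2$. Their jointly Gaussian noise parts must then be uncorrelated, and hence independent. The outputs are therefore independent, which gives the required edge.

For the corollary, suppose that there are two peaks and $\rho=1/3$. Since $J(u_2)>0$, (13) gives an $i$ with $b_i^Tu_1=0$. Thus $B$ lies in the projection of one of the sets
$$\Sigma_i=\Big\{(w,B):\ \|w\|=1,\ J(w)>0,\ b_i^Tw=0,\ \sum_l\kappa_l(b_l^Tw)^3(I-ww^T)b_l=0\Big\}.$$
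At a point of $\Sigma_i$, some $j\ne i$ has $b_j^Tw\ne0$. Moving $b_j$ orthogonally to $w$ changes the last expression arbitrarily within $w^\perp$ and leaves $b_i^Tw$ fixed. Moving $b_i$ along $w$ changes $b_i^Tw$. These $m$ equations therefore have independent differentials, and $\Sigma_i$ is a manifold of dimension $(m-1)+mn-m=mn-1$. Its projection to the space of matrices has measure zero. Theorem 3.1 completes the proof. ∎

*Discussion:*

1. The assumption of two peaks is needed. With one non-Gaussian source in Gaussian noise, (1) converges in a single step.

2. Theorem 3.1 also applies to finite data blocks. Suppose that all $\kappa_i>0$, that $n\ge2m-1$, and that every $m$ columns of $B$ are linearly independent. Then (13) is impossible, so $\min\chi>0$. Almost surely, the same holds for all sufficiently long blocks of independent samples. If such a block has two positive peaks, the sample algorithm itself has $\rho>1/3$.

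3. In the QR implementation in Table 1 of [2], the first column follows (1). With a uniformly random orthogonal start, our lower bounds therefore hold for the error summed over all units.

## 5. WEAK NOISE AND SHARPNESS OF THE BOUNDS

Let $n=m$, with all $\kappa_i>0$ and $b_i\ne0$, and put
$$a_i=b_i/\|b_i\|,\qquad \gamma_i=\kappa_i\|b_i\|^4,\qquad g_{ij}=a_i^Ta_j,\qquad g=\max_{i\ne j}|g_{ij}|.$$
For an invertible mixing matrix $A$ and white sensor noise of power $\sigma^2$, prewhitening gives $B^TB=I-\sigma^2(A^TA)^{-1}+O(\sigma^4)$. Thus $g$ is typically of order $\sigma^2$. The next theorem shows that the rate already deteriorates at this order. Its first assertion is the known rule [2–4], included to show that (11) is attained in every dimension.

**Theorem 5:** In this setting, $\rho=1/3$ if $g=0$. As $g\to0$, uniformly for $\gamma_i$ in compact subsets of $(0,\infty)$,
$$\rho\ \ge\ \frac13\Big[1+\max_{i\ne j}|g_{ij}|\frac{\gamma_i+\gamma_j}{\sqrt{\gamma_i\gamma_j}}\Big]-O(g^2). \tag{15}$$

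*Proof:* In the coordinates $c_i=a_i^Tw$, the update is $c_l'\propto\sum_jg_{lj}\gamma_jc_j^3$.

If $g=0$, the peaks are the $a_i$, and the numbers $\gamma_ic_i^2$ are cubed at each step up to a common factor. Let $L_i$ be the initial value of $\log(\gamma_ic_i^2)$. Comparing $w_k$ with the peak of largest $L_i$ gives
$$D_k\le C\sum_{i<j}E_{w_0}\{\exp(-3^k|L_i-L_j|)\}.$$
Initially $c_i/c_j$ has a Cauchy distribution, so $L_i-L_j$ has a bounded density. Hence $D_k=O(3^{-k})$, and (11) gives $\rho=1/3$.

For (15), fix $i\ne j$ and use the chart $c_i=1$. At $g=0$ there are two fixed points with $c_j=\pm\sqrt{\gamma_i/\gamma_j}$ and all remaining coordinates zero. Their multipliers are $3,0,\dots,0$. By the implicit function theorem, they persist for small $g$ and move by $O(g)$.

At the perturbed points, each Jacobian column with index $l\ne j$ contains the factor $c_l^2=O(g^2)$. The simple multiplier $\lambda$ near 3 therefore equals $\partial c_j'/\partial c_j+O(g^2)$, and the other multipliers tend to zero. With $\omega=\gamma_jc_j^3/\gamma_i$,
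$$c_j'=\frac{g_{ij}+\omega+O(g^4)}{1+g_{ij}\omega+O(g^4)},$$
where the error terms do not depend on $c_j$. Logarithmic differentiation at $c_j'=c_j$ gives
$$\lambda=3\big[1-g_{ij}(\omega+\omega^{-1})\big]+O(g^2),\qquad \omega=\pm\sqrt{\gamma_i/\gamma_j}+O(g).$$
Choose the fixed point with $g_{ij}\omega\ge0$ and apply Theorem 2.2. ∎

Our last two results concern two sensors. Consider the noise-free four-source mixture whose columns have length $1/\sqrt2$ and angles $0,\pi/2,\pi/4,-\pi/4$. Give the first two sources kurtosis $1-\mu/3$ and the last two kurtosis $2\mu/3$. For $w=(w^{(1)},w^{(2)})$,
$$4J(w)=(w^{(1)})^4+2\mu\,(w^{(1)}w^{(2)})^2+(w^{(2)})^4. \tag{16}$$

**Theorem 6.1:** For $1-\sqrt2\le\mu<1$, this mixture has two peaks, both positive with multiplier $\mu$, and
$$\rho=\frac{1+\mu}{3-\mu}.$$
It attains the first bound in (11) for every $\eta\in[0,1)$, and it attains (12) for $-1/3<\mu<1$. For $\mu<0$ it has $\rho<1/3$.

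**Theorem 6.2:** Let $m=2$, and let the prewhitened data be arbitrary. If there are two positive peaks whose multipliers lie in $(-1,1)$, then $\rho\ge3-2\sqrt2$. Equality holds for (16) with $\mu=1-\sqrt2$.

*Proof of Theorem 6.1:* At angle $\phi$ we have $4J=1-\frac12(1-\mu)\sin^22\phi>0$, so the peaks are the two axes. By symmetry, it suffices to consider $t=w^{(2)}/w^{(1)}\in[-1,1]$. The update is
$$t'=t\,\frac{\mu+t^2}{1+\mu t^2}.$$
It satisfies $|t'|<|t|$ for $0<|t|<1$. Its multiplier is $\mu$ at 0 and $\lambda=(3-\mu)/(1+\mu)>1$ at $\pm1$. Theorem 2.2 gives $\rho\ge1/\lambda$.

Given a small $\epsilon>0$, choose a small $\delta>0$ with the following properties. When $1-|t|<\delta$, one step multiplies $1-|t|$ by at least $\lambda-\epsilon$. When $|t|<\delta$, one step multiplies $|t|$ by at most $|\mu|+\epsilon$. The region between these two is crossed in a bounded number of steps. The first time that $|t|<\delta$ is therefore at least $j$ with probability $O((\lambda-\epsilon)^{-j})$. Hence
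$$D_k\le C\sum_{j=0}^k(\lambda-\epsilon)^{-j}(|\mu|+\epsilon)^{2(k-j)},$$
and $\rho\le\max(1/\lambda,\mu^2)$. In the stated range,
$$(1+\mu)-\mu^2(3-\mu)=(1-\mu)(1+2\mu-\mu^2)\ge0,$$
so $\rho=1/\lambda$.

For the orthonormal basis at angle $\phi$,
$$4\chi=\frac\mu3\cos^22\phi+\frac{3-\mu}6\sin^22\phi.$$
Thus $\tau=\mu/12$, while $h=(1+\mu)/8$. For $\mu\ge0$ we also have $\eta=2\mu/(3-\mu)$. Substitution in (11) and (12) gives $(1+\mu)/(3-\mu)$ in both cases. ∎

*Proof of Theorem 6.2:* As a function of the angle $\phi$, $J$ is a Laurent polynomial of degree at most two in $\zeta=e^{2i\phi}$. Hence $J'$ has at most four zeros modulo $\pi$, counted with multiplicity. The two peaks and the two minima between them account for all four. These zeros are therefore simple, and the degree is exactly two.

The form $(J/J')\,d\zeta/(2i\zeta)$ has residue $J/J''$ at each of these zeros, and residue $1/8$ at both $0$ and $\infty$. Consequently
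$$\sum_{J'=0}\frac{4J}{J''}=-1. \tag{17}$$
This is an instance of the rational fixed point formula [12]. By (7), a stationary point with $J\ne0$ and multiplier $\lambda$ contributes $1/(\lambda-1)$.

Let $r<1$ be the larger of the moduli of the two peak multipliers. Each peak contributes at most $-1/(1+r)$ to (17). One of the minima must then contribute at least $(1-r)/(2+2r)>0$. At this minimum $J''>0$, so $J>0$ and $1<\lambda\le(3+r)/(1-r)$. Theorem 2.2 gives $\rho\ge(1-r)/(3+r)$.

If $r>0$ and $0<\epsilon<r$, an interval of starts near the corresponding peak stays at distance at least $c(r-\epsilon)^k$ from all peaks. Hence also $\rho\ge r^2$. The first bound decreases with $r$ and the second increases. They meet at $r=\sqrt2-1$, where both equal $3-2\sqrt2$. Theorem 6.1 gives the equality case. ∎

## 6. CONCLUSIONS

Among mixtures with kurtoses of one sign and at least two stable solutions, 4.77 dB per iteration is the best asymptotic average speed of single-unit cubic FastICA. Neither Gaussian noise nor additional sources can improve on it, and attaining it requires exactly independent outputs. The reason is formula (10): at a mountain pass, the growth factor of three is reduced in proportion to the covariance between the powers of two uncorrelated outputs.

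Mixed kurtosis signs can make this covariance negative. For two sensors and two linearly stable positive peaks, the speed can then reach 7.66 dB and no more. We do not know whether arbitrary data obey a dimension-free limit of this kind, or whether (11) extends to FastICA with symmetric orthogonalization.

## REFERENCES

[1] A. Hyvärinen and E. Oja, "A fast fixed-point algorithm for independent component analysis," *Neural Computation*, vol. 9, 1997.

[2] S. C. Douglas, "On the convergence behavior of the FastICA algorithm," *Proc. 4th Int. Symp. Independent Component Analysis and Blind Signal Separation*, 2003.

[3] S. C. Douglas, "A statistical convergence analysis of the FastICA algorithm for two-source mixtures," *Proc. 39th Asilomar Conf. Signals, Systems and Computers*, 2005.

[4] S. C. Douglas, Z. Yuan, and E. Oja, "Average convergence behavior of the FastICA algorithm for blind source separation," *Proc. ICA 2006*, LNCS 3889, 2006.

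[5] P. A. Regalia and E. Kofidis, "Monotonic convergence of fixed-point algorithms for ICA," *IEEE Trans. Neural Networks*, vol. 14, 2003.

[6] E. Kofidis and P. A. Regalia, "On the best rank-1 approximation of higher-order supersymmetric tensors," *SIAM J. Matrix Anal. Appl.*, vol. 23, 2002.

[7] P. A. Regalia and M. Mboup, "Undermodeled equalization in noisy multi-user channels," *Proc. Workshop on Nonlinear Signal and Image Processing*, 1999.

[8] T. G. Kolda and J. R. Mayo, "Shifted power method for computing tensor eigenpairs," *SIAM J. Matrix Anal. Appl.*, vol. 32, 2011.

[9] T. Muller, E. Robeva, and K. Usevich, "Robust eigenvectors of symmetric tensors," arXiv:2111.06880, 2021.

[10] H. Hofer, "A note on the topological degree at a critical point of mountainpass-type," *Proc. Amer. Math. Soc.*, vol. 90, 1984.

[11] R. Bowen and D. Ruelle, "The ergodic theory of Axiom A flows," *Invent. Math.*, vol. 29, 1975.

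[12] J. Milnor, *Dynamics in One Complex Variable*, 3rd ed., Princeton University Press, 2006.
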